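\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{\rm\bf Theorem}[section]
\newtheorem{lem}[thm]{\rm\bf Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{{\rm e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\begin{center}
{\bf \Large A short proof of the exact controllability criterion\\[1mm] for neutral type time-delay systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the Rabah--Sklyar criterion of exact controllability for linear systems
with one neutral delay and square integrable distributed delays. We also prove that the critical time,
in units of the delay, is the first controllability index $n_1$ of the neutral part.
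The tools are compactness of a Volterra operator and invariance under translations.
No Riesz bases, spectral asymptotics or moment problems are needed.
The published theorem asserts in addition that controllability fails at the critical time itself.
We show that this clause is false in general. We prove it when the state dimension equals $n_1$ times
the rank of the control matrix, which includes scalar control, and we construct a counterexample
for every other controllable neutral part.
\end{abstract}

\section{Introduction}

Function space controllability of neutral type equations has been studied since the 1970s, mostly for
discrete delays (see, e.g., \cite{BJL,JL,OT}). This paper concerns the system with distributed delay
\begin{equation}\label{sys}
\dot z(t)=A_{-1}\dot z(t-1)+Lz_t+Bu(t),\qquad t\ge 0,
\end{equation}
where $z_t(\theta)=z(t+\theta)\in\CC^n$ for $\theta\in[-1,0]$, and
$$
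Lf=\int_{-1}^0\left[A_2(\theta)\dot f(\theta)+A_3(\theta)f(\theta)\right]\dd\theta .
$$
Here $A_{-1}$ and $B$ are constant matrices of sizes $n\times n$ and $n\times r$, and
$A_2,A_3\in L_2(-1,0;\CC^{n\times n})$. The matrix $A_{-1}$ may be singular.

We call the system {\em exactly controllable at time $T$} if for each $f\in H^1(-1,0;\CC^n)$ there is a control
$u\in L_2(0,T;\CC^r)$ such that the solution with $z_0=0$ satisfies $z_T=f$. We call it
{\em exactly controllable} if this is so for some $T>0$. The equivalent semigroup formulation is recalled in
Section~\ref{sec:equiv}. Put
\begin{gather*}
\Delta(\lambda)=\lambda I-\lambda\ee^{-\lambda}A_{-1}
-\int_{-1}^0\ee^{\lambda\theta}\left[\lambda A_2(\theta)+A_3(\theta)\right]\dd\theta,\\
V_j=\im\,(B\;\;A_{-1}B\;\cdots\;A_{-1}^{j-1}B).
\end{gather*}
The first controllability index $n_1$ of the pair $(A_{-1},B)$ is the least $j$ with $V_j=\CC^n$.
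We set $n_1=\infty$ if there is no such $j$.

\begin{thm}\label{main}
The system (\ref{sys}) is exactly controllable if and only if
\begin{enumerate}
\item[{\rm (i)}] $\rank\,(\Delta(\lambda)\;\;B)=n$ for all $\lambda\in\CC$, and
\item[{\rm (ii)}] $\rank\,(B\;\;A_{-1}B\;\cdots\;A_{-1}^{n-1}B)=n$, that is, $n_1<\infty$.
\end{enumerate}
Under these conditions:
\begin{enumerate}
\item[{\rm (a)}] the system is exactly controllable at every time $T>n_1$ and at no time $T<n_1$;
\item[{\rm (b)}] if $n=n_1\rank B$, in particular if $\rank B=1$, it is not exactly controllable at time $T=n_1$.
\end{enumerate}
For a delay $h$ in place of $1$, the critical time $n_1$ becomes $n_1h$.
\end{thm}

By the Hautus lemma \cite{Hautus}, (ii) means that $\ker B^*$ contains no eigenvector of $A_{-1}^*$.

The criterion and the critical time are due to Rabah and Sklyar \cite{RS}. A second proof was given by
Rabah, Sklyar and Barkhayev \cite{RSB}. Our statement differs from \cite[Theorem~1.1]{RSB} in one point:
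there, the conclusion of (b) is asserted without the hypothesis $n=n_1\rank B$. That assertion is false.
A controllable pair always satisfies $n\le n_1\rank B$, and the next theorem shows that (b) covers exactly
the pairs for which its conclusion holds for all $A_2$ and $A_3$.

\begin{thm}\label{sharp}
Let $(A_{-1},B)$ satisfy {\rm (ii)}, and let $n<n_1\rank B$. Then there exist
$A_2,A_3\in L_2(-1,0;\CC^{n\times n})$ such that (\ref{sys}) is exactly controllable at time $T=n_1$.
\end{thm}

The two earlier proofs known to us, \cite{RS} and \cite{RSB}, go through a moment problem.
They rest on the asymptotics of the spectrum, on the Riesz bases constructed in \cite{RSR}, and on the
theory of families of exponentials \cite{AI}. In \cite{RSB} the basis is simplified by a feedback and a normal form,
and scalar and vector controls are treated separately.

We use none of these tools. Controllability at time $T$ amounts to the surjectivity of one operator $G_T$,
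given by the equation itself. Up to a compact term, $G_T$ is a difference operator, so its image has
finite codimension exactly when $T\ge n_1$. If $T>n_1$ and a nonzero function is orthogonal to the image,
then its small translates span a finite-dimensional space. This space contains an exponential, which (i) forbids.

The scheme is a form of the compactness--uniqueness method, which goes back to \cite{RT} (see also \cite{BLR}).
The closest earlier work in method is that of Duprez and Olive \cite[Lemma~2.6 and Theorem~4.1]{DO}.
They derive exact controllability of an abstract system from the Fattorini--Hautus test and an observability
inequality with a compact remainder. See \cite{HO} for an application to minimal control times of hyperbolic systems,
and \cite{Olive} for null controllability. We borrow the idea of finding an eigenvector in a finite-dimensional
space of obstructions, but no result of these papers. Working with $G_T$ makes the adjoint semigroup,
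admissibility and observability inequalities unnecessary, since the operator whose eigenvector we need is just
${\rm d}/{\rm d}t$. The other ingredients also have precedents. Finite-dimensional translation invariant spaces
are known to consist of exponential polynomials \cite{AK}. Convolution equations were used to study reachability
of neutral systems in \cite{Yamamoto}. The role of the Kalman matrix for difference equations is classical
(see, e.g., \cite{CMS}).

Section~\ref{sec:equiv} introduces $G_T$, and Section~\ref{sec:comp} studies the codimension of its image.
Necessity and sufficiency in Theorem~\ref{main} are proved in Sections~\ref{sec:nec} and~\ref{sec:suff}.
Section~\ref{sec:ex}, which is not needed for Theorem~\ref{main}, contains a three-dimensional counterexample
at the critical time and the proof of Theorem~\ref{sharp}.

\section{An equivalent problem}\label{sec:equiv}

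Fix $T>0$ and put
$$
Y=L_2(0,T;\CC^n),\qquad U=L_2(0,T;\CC^r),\qquad Z=\{z\in H^1(0,T;\CC^n):\ z(0)=0\}.
$$
Elements of these spaces are taken to be zero for $t<0$, and $A_2$, $A_3$ to be zero outside $[-1,0]$.
The system with $z_0=0$ reads $Pz=Bu$, where
\begin{equation}\label{P}
(Pz)(t)=\dot z(t)-A_{-1}\dot z(t-1)-Lz_t .
\end{equation}
Substituting $z(t)=\int_0^t\dot z(s)\dd s$, we obtain $Pz=(I-S-K)\dot z$ for $z\in Z$, where
\begin{gather*}
(Sv)(t)=A_{-1}v(t-1),\qquad (Kv)(t)=\int_0^tk(t-s)v(s)\dd s,\\
k(t)=A_2(-t)+\int_{-t}^0A_3(\theta)\dd\theta .
\end{gather*}

\begin{lem}\label{lem:P}
The operator $K$ is compact in $Y$, and $P:Z\to Y$ is an isomorphism.
\end{lem}
\begin{proof}
The kernel $k$ is square integrable on $(0,T)$, so $K$ is a Hilbert--Schmidt operator.
With respect to the equivalent norm $\|\ee^{-\gamma t}v\|_Y$, Young's inequality gives
$$
\|S+K\|\le \ee^{-\gamma}\|A_{-1}\|+\int_0^T\ee^{-\gamma t}\|k(t)\|\dd t<1
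$$
for large $\gamma$. Hence $I-S-K$ is invertible. So is the map $z\mapsto\dot z$ from $Z$ to $Y$.
\end{proof}

Thus the solution is $z=P^{-1}Bu$. This also identifies our definition with that of \cite{RS,RSB}.
Those papers use the model $\dot x={\mathcal A}x+(Bu,0)$ of \cite{BHS} in the space
$M_2=\CC^n\times L_2(-1,0;\CC^n)$. The generator is ${\mathcal A}(y,f)=(Lf,\dot f)$, with domain
$$
{\mathcal D}({\mathcal A})=\{(f(0)-A_{-1}f(-1),\,f):\ f\in H^1(-1,0;\CC^n)\}.
$$
The function $x(t)=(z(t)-A_{-1}z(t-1),\,z_t)$ belongs to $H^1(0,T;M_2)$, takes values in
${\mathcal D}({\mathcal A})$ and satisfies this equation with $x(0)=0$. It is therefore the mild solution.
So the set ${\mathcal R}_T$ of states reachable from zero lies in ${\mathcal D}({\mathcal A})$, and
${\mathcal R}_T={\mathcal D}({\mathcal A})$ means exact controllability at time $T$ in our sense.

If $T\le1$, then $z_T(-1)=0$ for every control, and the system is not exactly controllable at time $T$.
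For $T>1$ we identify $H^1_0(0,T-1;\CC^n)$ with $\{z\in Z:\ z_T=0\}$ and define
$$
G_T:\ H^1_0(0,T-1;\CC^n)\times U\to Y,\qquad G_T(z,u)=Pz-Bu .
$$

\begin{lem}\label{lem:G}
The system (\ref{sys}) is exactly controllable at time $T>1$ if and only if $G_T$ is surjective.
\end{lem}
\begin{proof}
The map $z\mapsto z_T$ takes $Z$ onto $H^1(-1,0;\CC^n)$, and its kernel is $H^1_0(0,T-1;\CC^n)$.
Its restriction to the space of solutions $P^{-1}BU$ is therefore surjective if and only if
$Z=H^1_0(0,T-1;\CC^n)+P^{-1}BU$. Apply the isomorphism $P$ to this equality.
\end{proof}

\section{Compactness and the difference equation}\label{sec:comp}

We need two standard facts about a bounded operator $F$ between Hilbert spaces with $\codim\im F<\infty$.
First, $\im F$ is closed \cite[Lemma~19.1.1]{Hormander}. Second, after a compact perturbation of $F$ the
codimension remains finite, and the index $\dim\ker F-\codim\im F\in\mathbb{Z}\cup\{+\infty\}$ is unchanged
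\cite[Chapter~IV, Theorem~5.26]{Kato}.

\begin{lem}\label{lem:codim}
Let $T>1$. Then $\codim\im G_T<\infty$ if and only if $T\ge n_1$.
If $T=n_1$ and $n=n_1\rank B$, then $\codim\im G_T\ge n$.
\end{lem}
\begin{proof}
For $v\in L_2(0,T-1;\CC^n)$, extended by zero, and $u\in U$, put
$$
F(v,u)=(I-S-K)v-Bu,\qquad F_0(v,u)=(I-S)v-Bu .
$$
In terms of $v=\dot z$, the operator $G_T$ is the restriction of $F$ to the subspace $\int v\dd t=0$,
which has codimension $n$. Moreover, $F-F_0$ is compact. Hence $\codim\im G_T$ is finite if and only if
$\codim\im F_0$ is. Since $S$ is nilpotent,
\begin{equation}\label{diff}
\left[(I-S)^{-1}F_0(v,u)\right](t)=v(t)-\sum_{0\le j<t}A_{-1}^jBu(t-j).
\end{equation}
On $(0,T-1)$ the right-hand side can be made equal to any given function, by a unique choice of $v$ for each $u$.
On $(T-1,T)$ we have $v=0$. There the functions $u(t-j)$ can be chosen independently, because they are
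the restrictions of $u$ to the intervals of a partition of $(0,T)$. Therefore
$$
\im\,(I-S)^{-1}F_0=\{g\in Y:\ g(t)\in V_{\lceil t\rceil}\ \mbox{ for a.e. } t\in(T-1,T)\}.
$$
If $T\ge n_1$, this is all of $Y$. If $T<n_1$, then $g(t)$ is confined to a proper subspace of $\CC^n$ on the
nonempty interval $T-1<t<\min\{T,n_1-1\}$, so the codimension is infinite.

Now let $T=n_1$ and $n=n_1\rank B$. Deleting dependent columns of $B$ does not change $\im G_T$, so we may
assume $r=\rank B$. Then $(B\;\;A_{-1}B\;\cdots\;A_{-1}^{n_1-1}B)$ is an invertible square matrix,
and (\ref{diff}) shows that $F_0$ is bijective. Hence $F$ has index $0$, and its restriction $G_T$ to a subspace
of codimension $n$ has index $-n$.
\end{proof}

\section{Necessity of the conditions}\label{sec:nec}

For $T>1$ let $N_T$ be the orthogonal complement of $\im G_T$ in $L_2(0,T;\CC^n)$.
We extend each pair $(z,u)$ in the domain of $G_T$ by zero to the real line. The function $Pz-Bu$ is then
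defined by (\ref{P}) for almost all real $t$. It {\em vanishes outside $[0,T]$}, because $z$ vanishes outside $[0,T-1]$.

\begin{lem}\label{lem:exp}
Let $T>1$, $\lambda\in\CC$ and $y\in\CC^n$. The function $\ee^{-\bar\lambda t}y$ belongs to $N_T$ if and only if
$y^*\Delta(\lambda)=0$ and $y^*B=0$.
\end{lem}
\begin{proof}
Write $\widehat f(\lambda)=\int_{\mathbb R}\ee^{-\lambda t}f(t)\dd t$. Since $Pz-Bu$ vanishes outside $[0,T]$,
$$
\left\langle G_T(z,u),\,\ee^{-\bar\lambda t}y\right\rangle
=y^*\int_{\mathbb R}\ee^{-\lambda t}(Pz-Bu)(t)\dd t
=y^*\Delta(\lambda)\widehat z(\lambda)-y^*B\widehat u(\lambda).
$$
The pair $(\widehat z(\lambda),\widehat u(\lambda))$ takes all values in $\CC^n\times\CC^r$.
\end{proof}

\begin{thm}\label{thm:nec}
If the system (\ref{sys}) is exactly controllable at time $T$, then {\rm (i)} and {\rm (ii)} hold and $T\ge n_1$.
If, in addition, $n=n_1\rank B$, then $T>n_1$.
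\end{thm}
\begin{proof}
By Section~\ref{sec:equiv}, $T>1$ and $G_T$ is surjective. Thus $N_T=\{0\}$, and Lemma~\ref{lem:exp} gives (i).
Lemma~\ref{lem:codim} gives $n_1\le T$, hence (ii). It also excludes $T=n_1$ when $n=n_1\rank B$.
\end{proof}

\section{Sufficiency of the conditions}\label{sec:suff}

\begin{thm}\label{thm:suff}
If {\rm (i)} and {\rm (ii)} hold, then the system (\ref{sys}) is exactly controllable at every time $T>n_1$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:codim}, $\im G_T$ has finite codimension and so is closed. By Lemma~\ref{lem:G}, it suffices
to prove that $N_T=\{0\}$. Suppose that $0\ne w\in N_T$, and choose $\tau\in(n_1,T)$ such that the
restriction of $w$ to $(0,\tau)$ is nonzero.

Let $0\le s\le T-\tau$. If $f=G_\tau(z,u)$, then $f(\cdot-s)=G_T(z(\cdot-s),u(\cdot-s))$, since $P$ commutes
with translations and $Pz-Bu$ vanishes outside $[0,\tau]$. Hence $f(\cdot-s)$ is orthogonal to $w$.
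In other words, the restriction of $w(\cdot+s)$ to $(0,\tau)$ belongs to $N_\tau$. By Fubini's theorem, so do
the smooth functions
$$
w_\varphi(t)=\int_0^{T-\tau}\varphi(s)w(t+s)\dd s,\qquad 0<t<\tau,\quad \varphi\in C_c^\infty(0,T-\tau).
$$
They form a complex linear space $W\subset N_\tau$, which is finite-dimensional by Lemma~\ref{lem:codim}.
It is nonzero, because $w_\varphi\to w$ in $L_2(0,\tau;\CC^n)$ when $\varphi$ runs through an approximate
identity concentrating at $0$. It is invariant under differentiation, because
$\frac{\rm d}{{\rm d}t}w_\varphi=-w_{\dot\varphi}$.

Consequently ${\rm d}/{\rm d}t$ has an eigenvector in $W$, that is, a function $\ee^{-\bar\lambda t}y$ with
$\lambda\in\CC$ and $y\ne0$. By Lemma~\ref{lem:exp}, this contradicts (i).
\end{proof}

Theorems~\ref{thm:nec} and~\ref{thm:suff} prove Theorem~\ref{main} for the unit delay. If the delay is $h$,
then $z(ht)$ satisfies an equation of the form (\ref{sys}) with the pair $(A_{-1},hB)$ and the characteristic
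matrix $h\Delta(\lambda/h)$. Conditions (i), (ii) and the index $n_1$ are unchanged, while times are divided
by $h$. The proof of Theorem~\ref{main} is complete.

\section{Examples: controllability at the critical time}\label{sec:ex}

We begin with a counterexample that can be checked without the preceding sections. Consider
$$
\dot z_1(t)=\dot z_2(t-1)+\int_{-1}^0z_3(t+\theta)\dd\theta,\qquad \dot z_2(t)=u_1(t),\qquad \dot z_3(t)=u_2(t),
$$
where the subscripts denote coordinates. Here $A_{-1}=e_1e_2^*$ and $B=(e_2\;\;e_3)$, so $n=3$ and $n_1=\rank B=2$.
Starting from the zero state, we may choose $z_2,z_3\in H^1(0,2)$ arbitrarily subject to $z_2(0)=z_3(0)=0$. Then
$$
z_1(t)=z_2(t-1)+g(t),\qquad g(t)=\int_0^t\min\{t-s,1\}\,z_3(s)\dd s .
$$
Let $f\in H^1(1,2;\CC^3)$ be given. Put $z_3=f_3$ on $[1,2]$, and choose $z_3$ on $[0,1]$ so that
$$
z_3(0)=0,\qquad z_3(1)=f_3(1),\qquad g(1)=f_1(1),\qquad g(2)=f_1(2)-f_2(1).
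$$
This is possible, because the last two conditions only prescribe the integrals of $z_3$ over $[0,1]$ against the
linearly independent functions $1-s$ and $1$. Next put $z_2(t)=f_1(t+1)-g(t+1)$ on $[0,1]$ and $z_2=f_2$ on $[1,2]$.
Then $z_2(0)=0$, $z_2$ is continuous at $t=1$, and $z=f$ on $[1,2]$. So the system is exactly controllable at
time $T=2=n_1$.

In this example the control $u_2$ has a spare unit of time, and it acts on $z_1$ through the distributed term.
The same mechanism works whenever $n<n_1\rank B$.

\medskip
\begin{proof}[Proof of Theorem~\ref{sharp}]
Write $m=n_1$. The space $\im G_m$ depends on $B$ only through $\im B$, and it does not change if $A_{-1}$
is replaced by $A_{-1}+BQ$ with a constant matrix $Q$. We may also change the basis of $\CC^n$.
By Brunovsk\'y's theorem \cite{Brunovsky}, these operations reduce $(A_{-1},B)$ to a direct sum of $\rank B$
pairs $(J,e_1)$ of largest dimension $m$, where $J$ denotes the nilpotent shift $e_1\mapsto e_2\mapsto\dots\mapsto0$.
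Since $n<m\rank B$, one summand has dimension $\kappa<m$. Let $(A',B')$ be the sum of the others;
its first controllability index is $m$.

Write $z=(p,q)\in\CC^{n-\kappa}\times\CC^\kappa$ and $u=(u',u'')$. Choose pairwise distinct numbers
$s_{ij}\in(0,1)$, $1\le i\le n-\kappa$, $1\le j\le\kappa$, and consider the system
\begin{align}
\dot p(t)&=A'\dot p(t-1)+p(t)+\sum_{i,j}q_j(t-s_{ij})\,e_i+B'u'(t),\label{eq:p}\\
\dot q(t)&=J\dot q(t-1)+q(t)+e_1u''(t).\label{eq:q}
\end{align}
Point evaluations are bounded functionals on $H^1(-1,0)$, so by the Riesz representation theorem this system has
the form (\ref{sys}). By Lemmas~\ref{lem:G} and~\ref{lem:codim}, it suffices to show that every
$(\xi,\eta)\in N_m$ is zero. Below, $D={\rm d}/{\rm d}t$ in the sense of distributions.

{\em Step 1: $\xi$ is piecewise analytic.} Orthogonality to the elements $G_m(z,u)$ with $q=0$ and $u''=0$
gives $B'^*\xi=0$ on $(0,m)$ and
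\begin{equation}\label{adj}
(D+1)\xi(t)=A'^*D\xi(t+1),\qquad 0<t<m-1.
\end{equation}
By iteration,
\begin{equation}\label{iter}
(D+1)^l\xi(t-l)=(A'^*)^lD^l\xi(t),\qquad m-1<t<m,\quad 0\le l<m.
\end{equation}
Applying $B'^*D^{m-1-l}$, we get $B'^*(A'^*)^lD^{m-1}\xi=0$ on $(m-1,m)$ for all $l<m$.
Hence $D^{m-1}\xi=0$ there, and $\xi$ is a polynomial on $(m-1,m)$. By (\ref{iter}), $\xi$ coincides with an
entire function on each of the intervals $(0,1),\dots,(m-1,m)$.

{\em Step 2: $\xi=0$.} For $\varphi\in C_c^\infty(0,m-\kappa)$ take $p=0$, $u'=0$ and
$$
q_j(t)=\left[(D-1)^{\kappa-j}D^{j-1}\varphi\right](t-j+1),\qquad u''=(D-1)q_1 .
$$
Then $q$ is supported in $(0,m-1)$ and satisfies (\ref{eq:q}). Only the coupling term of (\ref{eq:p})
remains in $G_m(z,u)$, and orthogonality for all $\varphi$ gives
$$
\sum_{i,j}(D+1)^{\kappa-j}D^{j-1}\xi_i(t+j-1+s_{ij})=0,\qquad 0<t<m-\kappa .
$$
By Step~1, the term with indices $i,j$ is smooth outside $\mathbb{Z}-s_{ij}$. These sets are pairwise disjoint,
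so every term is smooth on $(0,m-\kappa)$. By regularity for ordinary differential equations with constant
coefficients, $\xi_i$ is smooth near the integers $j,\dots,j+m-\kappa-1$. As $j$ runs from $1$ to $\kappa$,
these cover $1,\dots,m-1$. Adjacent analytic pieces of $\xi$ thus have the same Taylor series at their
common endpoint, so $\xi$ is a single polynomial on $(0,m)$. Comparing degrees in (\ref{adj}) gives $\xi=0$.

{\em Step 3: $\eta=0$.} Since $\xi=0$, the function $\eta$ belongs to the space $N_m$ of the system (\ref{eq:q})
taken alone. The characteristic matrix $(\lambda-1)I-\lambda\ee^{-\lambda}J$ of that system is invertible for
$\lambda\ne1$, and $\rank\,(J\;\;e_1)=\kappa$. So (i) holds for it. Its first controllability index is
$\kappa<m$, and Theorem~\ref{thm:suff} together with Lemma~\ref{lem:G} gives $\eta=0$.
\end{proof}

\subsection*{Conclusion}
The two conditions of the criterion play separate roles. Condition (ii), together with $T\ge n_1$, leaves only a
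finite-dimensional space of obstructions to controllability. Condition (i) removes these obstructions in any
additional time. At $T=n_1$ some of them must remain if $n=n_1\rank B$. For every other controllable pair
$(A_{-1},B)$, a suitable operator $L$ removes them all.

\end{document}
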